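# One Third of the Weights: a Sharp Pointwise Quasiconvexity Condition for Weakly Efficient Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a norm-continuous vector objective on a weakly compact convex set, together with a segment of linear weights. A weight is called admissible at a point if that point is outside the convex hull of the points with smaller weighted value. We prove that a weakly efficient solution exists if, at every point, the admissible weights fill at least a fixed proportion greater than 1/3 of the segment. For every proportion below 1/3 we construct a $C^1$ invex counterexample with two objectives in Hilbert space. Hence the convexity hypothesis in the existence theorem of Santos, Rojas-Medar and Ruiz-Garzón is needed for only slightly more than a third of the weights on one segment. This constant is optimal when the invexity kernel may depend on the weight.

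*Key words:* Vector optimization, Weak efficiency, Invexity, Quasiconvexity, Linear scalarization.

## 1 Introduction

Existence theorems for the vector optimization problem (VP) in infinite dimensions have to reconcile two topologies. The feasible set is weakly compact, while the objective is continuous only in norm. Usually one assumes weak semicontinuity, or a convexity property which makes level sets weakly closed (see [10], [11], and also [4], [7] for unbounded problems). Another line of work passes through variational-like inequalities [1], [3], [9].

In this second line, Santos, Rojas-Medar and Ruiz-Garzón [13, Theorem 3.9] consider a closed, convex, bounded set in a reflexive space and a strongly compactly Lipschitz objective, invex with respect to a continuous kernel. They obtain a weakly efficient solution when certain descent sets are convex for every point and every weight in the dual cone.

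Our purpose is to find how many of these weights are needed if they may change arbitrarily from point to point. We show that any fixed proportion greater than one third of a single segment of weights is enough. The proof uses only a pointwise form of quasiconvexity, and applies even when no scalarization on the segment is weakly lower semicontinuous.

We then show that no proportion below one third is enough, either for pointwise quasiconvexity or for convex descent sets with weight-dependent kernels. Continuous variational inequalities without solutions in Hilbert space are known [6]. Our example has to come from an objective function, and has to be pseudoconvex at every point for almost a third of the weights.

Section 2 contains the definitions. The existence theorem is proved in Section 3, and the example is constructed in Section 4.

## 2 Preliminaries

Throughout, $X$ and $Y$ are real Banach spaces, $K\subset X$ is nonempty, closed and convex, and $P\subset Y$ is a closed, pointed, convex cone with nonempty interior and dual cone $P^*$. For $f:K\to Y$ we study
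$$\text{Minimize } f(x)\quad\text{subject to } x\in K. \tag{VP}$$
A point $x_0\in K$ is a **weakly efficient solution** if no $x\in K$ satisfies $f(x)-f(x_0)\in-\operatorname{int}P$.

Fix $\omega,\omega'\in P^*\setminus\{0\}$. We parametrize the segment between them by $J=[-1,2]$, so that **one third of the weights has Lebesgue measure 1**. For $s\in J$ put
$$f_s=\tfrac{2-s}{3}\,\omega\circ f+\tfrac{1+s}{3}\,\omega'\circ f=h-sg,$$
where $g$ and $h$ do not depend on $s$. If no $x\in K$ satisfies $f_s(x)<f_s(x_0)$ for all $s\in J$, then $x_0$ is weakly efficient.

**Definition 2.1** *A **kernel** is a map $\eta:K\times K\to X$ with $\eta(x,x)=0$ and with $\eta(y,x)$ in the tangent cone $T_K(x)$. A real function $\phi$, locally Lipschitz near $K$, is **invex** for $\eta$ if*
$$\phi(y)-\phi(x)\ge\phi^\circ(x;\eta(y,x))\qquad(x,y\in K),$$
*where $\phi^\circ$ is Clarke's derivative. The map $f$ is **$P$-invex** for $\eta$ if all its scalarizations by elements of $P^*$ are invex for $\eta$.*

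Given kernels $\eta_s$, the descent sets are
$$\Phi(x,s)=\{y\in K: f_s^\circ(x;\eta_s(y,x))<0\}.$$
These are the sets of [13] when $\eta_s$ does not depend on $s$.

**Definition 2.2** *A weight $s\in J$ is **admissible** at $x\in K$ if*
$$x\notin\operatorname{co}\{y\in K:f_s(y)<f_s(x)\}.$$
*The set of these weights, which is closed, is denoted by $W(x)$, and its measure by $|W(x)|$.*

This is the convexity condition used for preferences by Shafer and Sonnenschein [14], imposed on one scalarization at one point.

**Lemma 2.3** *If $f_s$ is invex for $\eta_s$ and $\Phi(x,s)$ is convex, then $s\in W(x)$.*

**PROOF.** The set $\Phi(x,s)$ contains every $y$ with $f_s(y)<f_s(x)$, and it does not contain $x$. ■

**Remark 2.4** *If one fixed $s$ is admissible everywhere and $f$ is continuous, then $f_s$ is quasiconvex, hence weakly lower semicontinuous. It attains its minimum when $K$ is weakly compact. This already proves [13, Theorem 3.9].*

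## 3 Existence of solutions above one third

In the four lemmas of this section, $K$ is weakly compact, $f$ is norm continuous, and $|W(x)|\ge\theta>1$ for all $x\in K$.

**Lemma 3.1** *Let $S,S'\subset K$, $z\in\overline{\operatorname{co}}\,S$, $z'\in\overline{\operatorname{co}}\,S'$ and $y\in[z,z']$. Then*
$$f_s(y)\le\max\Big\{\sup_{S'}f_s,\ \min\{f_s(z),\sup_Sf_s\}\Big\}$$
*for all $s$ in a set of measure at least $\theta$.*

**PROOF.** Take $z_n\in\operatorname{co}S$ tending to $z$, $z_n'\in\operatorname{co}S'$ tending to $z'$, and $y_n\in[z_n,z_n']$ tending to $y$. The point $y_n$ belongs to both $\operatorname{co}(S\cup S')$ and $\operatorname{co}(\{z_n\}\cup S')$. So for $s\in W(y_n)$ the inequality holds with $y_n,z_n$ in place of $y,z$. It passes to the limit for $s\in\limsup W(y_n)$, a set of measure at least $\theta$. ■

Put $F=(g,h)$. For $p=(u,t)\in\mathbb R^2$ write $p_s=t-su$, and let $p<q$ mean that $p_s<q_s$ for all $s\in J$. Aiming at a contradiction, we assume in the next three lemmas that
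$$\text{for every }x\in K\text{ there is }y\in K\text{ with }F(y)<F(x). \tag{1}$$

Let $S(u,t)=\{x\in K:F(x)<(u,t)\}$ and $H(u)=\inf\{t:S(u,t)\neq\emptyset\}$. Clearly $H<+\infty$. If $H(u)=-\infty$, the nested weakly compact sets $\overline{\operatorname{co}}\,S(u,-n)$ have a common point $z$. Lemma 3.1 then gives $s_n\in J$ with $f_{s_n}(z)\le-n-s_nu$, which is absurd. So $H$ is finite.

The definition of the order shows that all difference quotients of $H$ lie in $J$. By (1),
$$h(x)>H(g(x))\qquad(x\in K). \tag{2}$$
Put $p(u)=(u,H(u))$ and $S_n(u)=S(u,H(u)+1/n)$. Choose
$$z(u)\in\bigcap_n\overline{\operatorname{co}}\,S_n(u),\qquad\text{and set } u^*=g(z(u)).$$
Finally, let $R=\{u:u^*>u\}$ and $L=\{u:u^*<u\}$.

**Lemma 3.2** *Let $z\in\overline{\operatorname{co}}\,S$, where $S\subset K$, and let $u$ lie in the closed interval with ends $g(z)$ and $u^*$. Then $p(u)_s<\min\{f_s(z),\sup_Sf_s\}$ on a set of measure at least $\theta$.*

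**PROOF.** Some $y\in[z,z(u)]$ has $g(y)=u$. By (2), for large $n$,
$$f_s(y)>p(u)_s+1/n\ge\sup_{S_n(u)}f_s\qquad(s\in J).$$
Apply Lemma 3.1 with $S'=S_n(u)$. ■

Taking $z=z(v)$ and $S=S_n(v)$, and letting $n\to\infty$, we find that if $u$ lies between $u^*$ and $v^*$, then
$$p(u)_s\le\min\{f_s(z(v)),\,p(v)_s\}\quad\text{on a set of measure at least }\theta. \tag{3}$$

**Lemma 3.3** *We have $R\cup L=\mathbb R$. Moreover, if $u\in R$ and $\delta>0$ is small enough, then:*

*(i) $v^*>u$ for every $v\in L\cap(u,u+\delta]$;*

*(ii) $(u,u+\delta]\not\subset L$.*

**PROOF.** Consider the affine function
$$d_u(s)=f_s(z(u))-p(u)_s=h(z(u))-H(u)-s(u^*-u).$$
By Lemma 3.1 with $S=S'=S_n(u)$ and $n\to\infty$, it is nonpositive on a subset of $J$ of measure at least $\theta$. With (2), this gives $u^*\ne u$.

For $u\in R$, the function $d_u$ is decreasing and its zero is at most $2-\theta<1$. For $v\in L$, the function $d_v$ is increasing and its zero is at least $\theta-1>0$. In the second case $d_v(0)<0$, so (2) gives
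$$H(v^*)<H(v)\qquad(v\in L). \tag{4}$$

Let $u\in R$, $v\in L$ and $u<v<u^*$. By (3) with $u$ and $v$ interchanged,
$$\frac{H(v)-H(u)}{v-u}\le s\le\frac{h(z(u))-H(v)}{u^*-v}$$
on a set of measure at least $\theta$. As $v\downarrow u$, the right side tends to the zero of $d_u$, so the left side is eventually negative. Thus, for small $\delta$,
$$H(v)<H(u)\qquad(v\in L\cap(u,u+\delta]). \tag{5}$$

If such a $v$ had $v^*\le u$, then (3) would give $p(u)_s\le p(v)_s$ for some $s>0$. This implies $H(u)<H(v)$, contrary to (5), and proves (i).

Suppose that $(u,u+\delta]\subset L$, and let $v$ minimize $H$ on $[u,u+\delta]$. By (5), $v\neq u$. By (i), $u<v^*<v$. Now (4) contradicts minimality. ■

Interchanging $\omega$ and $\omega'$ replaces $(g,h)$ by $(-g,h-g)$. It reverses the real line and interchanges $R$ and $L$. So the mirror image of Lemma 3.3 also holds.

**Lemma 3.4** *There are no $a<b$ with $a\in R$ and $b\in L$.*

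**PROOF.** Call such an interval $[a,b]$ inward, and put $v=\sup(R\cap[a,b])$. By Lemma 3.3(ii), $v\in L$. Hence $v$ is a limit from the left of points of $R$, and $[a,b]$ contains arbitrarily short inward intervals $[a',v]$ with $v^*<a'$. By symmetry, it also contains arbitrarily short inward intervals $[u,b']$ with $u^*>b'$.

Alternating these two choices gives nested inward intervals shrinking to a point $r$. If $r\in R$, the right ends $v_n\in L$ of the intervals of the first kind satisfy $v_n^*<r<v_n$ and $v_n\to r$. This contradicts Lemma 3.3(i). The case $r\in L$ is symmetric. ■

We can now prove the existence theorem.

**Theorem 3.5** *Let $K$ be nonempty, convex and weakly compact, and let $f:K\to Y$ be norm continuous. If*
$$\inf_{x\in K}\frac{|W(x)|}{|J|}>\frac13,$$
*then (VP) has a weakly efficient solution.*

**PROOF.** Otherwise (1) holds. By Lemma 3.4, either $L=\mathbb R$ or $R$ contains all large numbers. By symmetry we may assume the latter.

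Choose $u_n\to+\infty$ in $R$ such that $H(u_n)/u_n$ converges, say to $\lambda$. Put $S^N=\bigcup_{n\ge N}S_1(u_n)$ and take $z\in\bigcap_N\overline{\operatorname{co}}\,S^N$.

The numbers $p(u_n)_s$ tend to $+\infty$ uniformly for $s\le\lambda-\frac12$, and to $-\infty$ uniformly for $s\ge\lambda+\frac12$. Fix $u=u_m>g(z)$ such that $p(u)_s>f_s(z)$ for all $s\in J$ with $s\le\lambda-\frac12$. Then fix $N$ such that $\sup_{S^N}f_s<p(u)_s$ for all $s\in J$ with $s\ge\lambda+\frac12$.

Since $g(z)<u<u^*$, Lemma 3.2 applies with $S=S^N$. It gives a subset of $(\lambda-\frac12,\lambda+\frac12)$ of measure greater than 1, a contradiction. ■

Lemma 2.3 now yields the following extension of [13, Theorem 3.9].

**Corollary 3.6** *Let $K$ be nonempty, convex and weakly compact, and let $f$ be locally Lipschitz near $K$. Suppose that each $f_s$ is invex for a kernel $\eta_s$. Suppose also that, for some $c>1/3$ and every $x\in K$, the set $\Phi(x,s)$ is convex for all $s$ in a subset of $J$ of measure at least $c|J|$. Then (VP) has a weakly efficient solution.*

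**Remark 3.7** *The hypothesis of Theorem 3.5 does not make any $f_s$ weakly lower semicontinuous.* For $|t|\le1$ and $w$ in the unit ball of $\ell^2$, let
$$f_s(t,w)=t^2+\tfrac1{30}\big[(\tfrac34-s)t_+^4+(s-\tfrac14)t_-^4\big](1-\|w\|^2).$$
One of the two coefficients in the bracket is always positive, so weak lower semicontinuity fails. The function $t^2-\mu t_+^4(1-\|w\|^2)$ is convex for $0\le\mu\le1/24$, as its Hessian shows. So for $s\ge3/4$, the function $f_s$ has a convex minorant which equals it where $t\ge0$. Hence $W\supset[\frac34,2]$ there. Likewise $W\supset[-1,\frac14]$ where $t\le0$.

## 4 Nonexistence of solutions below one third

Here $Y=\mathbb R^2$, $P=\mathbb R^2_+$, and $\omega,\omega'$ are the coordinate functionals. Any family $(f_s)$ that is affine in $s$ comes from $f=(f_{-1},f_2)$.

Fix $0<\varepsilon\le1/20$ and three intervals of weights,
$$I_1=[-1,-2\varepsilon],\qquad I_2=[\varepsilon,1-4\varepsilon],\qquad I_3=[1+\varepsilon,2].$$
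We first build a map that is convex for the weights in $I_3$ and whose critical points all lie over a curve $E$. We then add three corrections, supported in nested neighbourhoods of $E$, which remove the critical points. As a point approaches $E$, its interval of admissible weights changes from $I_3$ to $I_2$ and then to $I_1$.

**The feasible set.** Put
$$k=\frac{\varepsilon}{100},\qquad M=\frac1{2\varepsilon^2k^3},\qquad a(b)=\int_0^bte^{-M/t}\,dt,\qquad\gamma(b)=(b,b^2,a(b)).$$
For $b\ge r>0$, the inequality $e^t\ge1+t$ gives $a'(b)/a'(r)\ge1+M(b-r)/r^2$. Hence
$$\frac{a(b)-a(r)}{a'(r)}\ge(b-r)+\frac{M(b-r)^2}{2r^2}. \tag{6}$$
Since $a(T)/a'(T)\sim T/2$ as $T\to\infty$, we can fix $T\ge1$ with $a(T)/a'(T)\ge(1+kT)/(3k)$. Let
$$D=\operatorname{co}\gamma([0,T]),\qquad D'=D\setminus\{0\},\qquad E=\gamma((0,T]).$$

On the open positive octant $\Omega\supset D'$ define the smooth concave functions
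$$\tau(x)=a^{-1}(x_3),\qquad\varphi(x)=1-\frac{x_1^2}{x_2},\qquad\chi=\varphi+k(\tau-x_1).$$
Set $\tau(0)=0$ and $\chi(0)=1$. As $a(\sqrt{\,\cdot\,})$ is convex, Jensen's inequality gives $x_1\le\sqrt{x_2}\le\tau(x)\le T$ on $D$. Thus $\chi\ge\varphi\ge0$ on $D'$, and both functions vanish exactly on $E$.

There is a constant $C_0$ such that
$$|x-\gamma(\tau(x))|\le C_0\chi(x),\qquad\chi(x)\le3k\,(T-\tau(x))\qquad(x\in D'). \tag{7}$$
For the first bound, write $x$ as a mean of points $\gamma(b)$. Taylor's formula at $b=x_1$ gives $|x-\gamma(x_1)|=O(x_2-x_1^2)$, and $|\gamma(x_1)-\gamma(\tau)|=O(\tau-x_1)$. For the second, $x_2\le Tx_1$ gives $\chi\le(1+kT)(1-x_1/T)$, while convexity of $a$ gives
$$a(T)(1-x_1/T)\le a(T)-x_3\le a'(T)(T-\tau).$$

Next let $B=\{w\in L^2(0,1):w\ge0,\ \|w\|\le1\}$ and
$$\psi(w)=\frac14-\frac1{24}\int_0^1\big((2-t)w^2+tw\big)\,dt.$$
On $B$ we have $\frac18\le\psi\le\frac14$, $\|d\psi\|\le1$ and
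$$\psi(w')\le\psi(w)+d\psi(w)(w'-w)-\tfrac1{24}\|w'-w\|^2. \tag{8}$$
Moreover,
$$\text{for each }w\in B\text{ there is }w'\in B\text{ with }d\psi(w)(w'-w)<0. \tag{9}$$
Otherwise $w$ would maximize over $B$ the inner product with the positive function $2(2-t)w+t$. Then $\|w\|=1$ and $2(\nu-2+t)w=t$ for some $\nu>0$. Since $w\ge0$, this forces $\nu\ge2$ and $w\le1/2$, contradicting $\|w\|=1$.

In $X=\mathbb R^3\oplus L^2(0,1)\oplus\ell^2$, with $r_n=2^{-n}T$ for $n\ge0$, define the closed, convex, bounded set
$$K=\Big\{(x,w,z)\in D\times B\times\ell^2:\ \|z\|\le8,\ \ z_n\ge\frac{2x_1}{r_n}-\frac{x_2}{r_n^2}\ \text{ for all }n\Big\}.$$
Let $K_0$ be the part of $K$ where $x=0$.

**Lemma 4.1** *The set $K$ projects onto $D\times B$. Every point of $K_0$ has a neighbourhood in $K$ on which either $x=0$ or $x_2>64x_1^2$.*

**PROOF.** For $x\ne0$, the lower bound for $z_n$ equals $(x_1^2/x_2)(2t_n-t_n^2)$, where $t_n=x_2/(x_1r_n)$. It is at most $2t_n$, and is positive only if $t_n<2$. So the positive parts of these bounds have sum at most 8, and they provide a feasible $z$. For $x=0$ take $z=0$.

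Since $t_0\le1$, some $t_n$ lies in $(\frac12,1]$. If $x_2\le64x_1^2$, this index satisfies $z_n\ge3/256$ and $r_n\le128x_1$. This cannot happen along a sequence in which $x\to0$ and $z$ converges in $\ell^2$. ■

Our functions will not depend on $z$, which we omit from the notation. A **descent direction** at $(x,w)$ is a vector $(y-x,w'-w)$, with $(y,w')\in D\times B$, along which the derivative is negative. By Lemma 4.1 it lifts to a feasible direction in $K$.

**The uncorrected map.** We use the smoothed minimum
$$\Gamma(\alpha,\beta)=\min_{|t|\le1}\frac{(1-t)(5-t)\alpha+(1+t)(5+t)\beta}{12}\qquad(\alpha,\beta>0).$$
The minimizer is the point of $[-1,1]$ nearest to $3(\alpha-\beta)/(\alpha+\beta)$. Thus $\Gamma$ is $C^1$, concave, symmetric and nondecreasing, and $\Gamma\le\min\{\alpha,\beta\}$. If $\beta\ge2\alpha$, then $\Gamma=\alpha$. If $\beta<2\alpha$, then $\partial_\beta\Gamma>0$ and $\Gamma\ge\beta/2$.

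By compactness, choose $N\ge4$ with $\varepsilon/4+2\varepsilon Nx_1\ge5\tau(x)$ on $D$. Define
$$\hat f_s=(1-s)\,\Gamma(2\tau+\chi,\ \psi+Nx_1)-(2-s)\,\Gamma(\tau,4x_1)$$
for $x\ne0$, and $\hat f_s=(1-s)\psi$ for $x=0$.

Near $K_0$, Lemma 4.1 gives $\chi>63/64$ and $\tau\ge8x_1$. So on a neighbourhood of $K_0$ in $K$,
$$\hat f_s=(1-s)(\psi+Nx_1)-4(2-s)x_1.$$
Hence $\hat f_s$ is locally the restriction to $K$ of a $C^1$ function.

The open set $U=\{x\in\Omega:\tau<2x_1,\ 4\tau+2\chi<\frac18+Nx_1\}$ contains $E$, and
$$\hat f_s=-s\tau+(1-s)\chi\qquad\text{for }x\in U\cap D. \tag{10}$$

**Lemma 4.2**

*(a) For $s\ge1$, the function $\hat f_s$ is convex on $K$, and $\hat f_s\ge-s\tau+(1-s)\chi$.*

*(b) For $s\le1-4\varepsilon$, we have $\hat f_s\ge\min\{-s\tau+(1-s)\chi,\ 2\tau\}$.*

*(c) If $x\notin E$, then every $\hat f_s$, $s\in J$, has a descent direction at $(x,w)$.*

**PROOF.** (a) Both $\Gamma$-terms are concave, are bounded by their first arguments, and have nonpositive coefficients. Convexity extends to $K_0$ by continuity, and the bound is immediate there.

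(b) This is clear if $x=0$ or if the first $\Gamma$ equals $2\tau+\chi$. Otherwise
$$\hat f_s\ge2\varepsilon(\psi+Nx_1)-3\tau\ge2\tau.$$

(c) Let $s\ge1$. At $\gamma(T)$ we have $\hat f_s=-sT$. At every other $x$ we have $\hat f_s>-sT$, by (a) and (7), or directly if $x=0$. Convexity gives a descent direction.

Let $s<1$. If $x=0$, or if the first $\Gamma$ has $\partial_\beta\Gamma>0$, use (9). Otherwise
$$d_x\hat f_s=(1-s)\,d\varphi+c\,dx_3-c'\,dx_1$$
with $c\in\mathbb R$ and $c'>0$. Suppose there is no descent direction. Write $x$ as a convex combination of points $\gamma(b_i)$ with positive coefficients, and put $\beta=x_2/x_1\le T$. Each $b_i$ then minimizes
$$(1-s)(b/\beta-1)^2+c\,a(b)-c'b$$
on $[0,T]$. If $c\ge0$, this function is strictly convex, so the $b_i$ coincide. If $c<0$, it is strictly decreasing on $[0,\beta]$, so $x_1\ge\beta$ and $\varphi(x)=0$. In both cases $x\in E$. ■

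**Local models near the curve.** For a smooth function $A:(0,\infty)\to(0,\infty)$, put
$$Q_0(x)=A(\tau(x))\,|x-\gamma(\tau(x))|^2.$$
At $\gamma(r)$ its gradient vanishes and its Hessian is $\Delta\mapsto2A(r)|\Delta-(d\tau\,\Delta)\gamma'(r)|^2$. This form is positive off the line $\mathbb R\gamma'(r)$. The functional $-s\,d\tau+\sigma\,d\chi$ takes the value $-s$ on $\gamma'(r)$.

By compactness, locally in $r$, we may therefore choose $A$ so large that
$$\text{the Hessian of }-s\tau+\sigma\chi+Q_0\text{ at }\gamma(r)\text{ is positive definite on }\ker(-s\,d\tau+\sigma\,d\chi) \tag{11}$$
whenever $0<r\le T$, $\varepsilon\le|s|\le2$ and $|\sigma|\le10$.

By (7), $Q_0\le A(\tau)C_0^2\chi^2$ on $D'$. Multiplying $Q_0$ by a smooth cutoff function of $A(\tau)\chi$, we obtain a smooth function $Q$ on $\Omega$ with
$$Q=Q_0\ \text{near }E,\qquad0\le Q\le\varepsilon\chi/2\ \text{on }D'.$$

We shall compare the final map with the functions
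$$G(x,w)=-s'\tau(x)+\sigma\chi(x)+\lambda Q(x)-\mu\psi(w),\qquad|\sigma|\le10,\quad0\le\lambda\le2,$$
where $s'$ is close to a weight $s\in J$. Three cases will occur:

- **(C1)** $s\in I_1$, $\sigma\le0$ and $\lambda\ge1$;
- **(C2)** $s\in I_2$, $\sigma\le1-s-\varepsilon$ and $\lambda\ge1$;
- **(C3)** $s\in I_3$ and $\sigma\le1-s$.

**Lemma 4.3** *There is a nondecreasing function $\rho:(0,T]\to(0,1]$ with the following property. Let $(x,w)\in D'\times B$ and $s\in J$. Suppose that $\chi(x)$, $|s'-s|$ and $|\mu|$ are less than $\rho(\tau(x))$. Then $x\in U$, and:*

*(a) $G$ has a descent direction at $(x,w)$ if $s\le-\varepsilon/2$. It also has one if $x\notin E$ and either $s\ge\varepsilon/2$ or $\sigma>0$.*

*(b) Assume $\mu\ge0$ and one of (C1)–(C3). If $(y,w')\in D\times B$ satisfies*
$$\hat f_s(y,w')<-s\tau(x)+\rho(\tau(x)),\qquad dG(x,w)(y-x,w'-w)\ge0,$$
*then $y\in U$ and $G(y,w')\ge G(x,w)$.*

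**PROOF.** It suffices to find, for each $\bar r\in(0,T]$, a constant in $(0,1]$ that works for all $x$ with $\tau(x)\ge\bar r$. Half the supremum of these constants then defines $\rho(\bar r)$.

Suppose there is no such constant, and take counterexamples, indexed by $n$, for constants tending to zero. By (7), after passing to a subsequence,
$$x_n\to\bar x=\gamma(r)\in E,\qquad s_n,s_n'\to s,\qquad\sigma_n\to\sigma,\qquad\lambda_n\to\lambda.$$
We may assume that the same assertion fails, in the same case, for every $n$. Eventually $x_n\in U$, and
$$d_xG_n(x_n,w_n)\to\xi:=-s\,d\tau(\bar x)+\sigma\,d\chi(\bar x).$$

*Assertion (a).* If $x_n\notin E$ and $\sigma_n>0$, take $\Delta_n=\gamma(\tau(x_n))-x_n$. At $x_n$ we have $d\tau\,\Delta_n=0$ and $dQ\,\Delta_n=-2Q\le0$. By (7),
$$d\chi\,\Delta_n=-\chi(x_n)+O(|\Delta_n|^2)<0$$
for large $n$. So $\Delta_n$ is a descent direction.

In the other cases $|s|\ge\varepsilon/2$. We have $\xi(\gamma(b)-\bar x)=-s(b-r)+o(b-r)$. Unless $r=T$ and $s>0$, this is negative for some $b\in(0,T]$, and $\gamma(b)-x_n$ is eventually a descent direction.

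If $r=T$ and $s>0$, then $x_n\notin E$, so $t_n=T-\tau(x_n)>0$. Take $\Delta_n=\gamma(T)-x_n$. By (7), $|\Delta_n|=O(t_n)$ and $|d\chi\,\Delta_n|\le(3k+o(1))t_n$. Also $d\tau\,\Delta_n\ge t_n$ by concavity, and $dQ\,\Delta_n=o(t_n)$. Therefore
$$dG_n\,\Delta_n\le(-s+30k+o(1))\,t_n<0.$$

*Assertion (b), first step.* We may assume $y_n\to y$, and we show that $y=\bar x$. Put
$$u=\tau(y)-r,\qquad\Lambda=d\tau(\bar x)(y-\bar x)=\frac{a(r+u)-a(r)}{a'(r)},\qquad\Xi=d\chi(\bar x)(y-\bar x).$$
Then $\Lambda$ has the sign of $u$, and $\Lambda\ge u$, with equality only for $u=0$. By concavity, $0\le\chi\le d\chi(\bar x)(\,\cdot-\bar x)$ on $D$. This includes the point 0, because $\chi(t\gamma(T))\to1$ as $t\downarrow0$. The hypotheses give
$$\limsup\hat f_{s_n}(y_n,w_n')\le-sr,\qquad-s\Lambda+\sigma\Xi\ge0. \tag{12}$$
It is enough to prove that $u=0$ and $\chi(y)=0$.

In case (C1), Lemma 4.2(b) gives $\hat f_s\ge|s|\tau$, so $u\le0$. The second part of (12) gives $\Lambda\ge0$. Thus $u=0$, and $y\ne0$. Passing to the limit in Lemma 4.2(b) gives
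$$\min\{|s|r+(1-s)\chi(y),\,2r\}\le|s|r,$$
so $\chi(y)=0$.

In case (C3), Lemma 4.2(a) and (12) give $su+(s-1)\Xi\ge0$. Hence
$$0\le-s\Lambda+\sigma\Xi\le-s\Lambda-(s-1)\Xi\le-s(\Lambda-u).$$
It follows that $u=\Lambda=0$, and then that $\Xi=\chi(y)=0$.

In case (C2), Lemma 4.2(b) first gives $u\ge0$, so $y\neq0$. It then gives $(1-s)\chi(y)\le su$. Write $y=(y_1,y_2,y_3)$ for the coordinates of the limit point. We obtain $\tau(y)-y_1\le u/(4\varepsilon k)$. Since $y_1\le\sqrt{y_2}\le\tau(y)$, both $\sqrt{y_2}/r$ and $y_1/\sqrt{y_2}$ are within $u/(4\varepsilon kr)$ of 1. By (6),
$$\Big(\frac{\sqrt{y_2}}r-\frac{y_1}{\sqrt{y_2}}\Big)^2\le\frac{u^2}{4\varepsilon^2k^2r^2}\le k(\Lambda-u).$$
Computing $d\chi(\bar x)$, and using $2k\le s$, we get
$$\Xi=\chi(y)+\Big(\frac{\sqrt{y_2}}r-\frac{y_1}{\sqrt{y_2}}\Big)^2+k(\Lambda-u)\le\frac{su}{1-s}+2k(\Lambda-u)\le\frac{s\Lambda}{1-s}.$$
So $0\le-s\Lambda+\sigma\Xi\le-\varepsilon s\Lambda/(1-s)$. Again $u=0$ and $\chi(y)=0$.

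*Assertion (b), second step.* Now $x_n,y_n\to\bar x$, so eventually $y_n\in U$. Write $G_n=F_n-\mu_n\psi$.

In case (C3), $F_n$ is a convex combination of $-s_n'\tau+\sigma_n\chi$ and $-s_n'\tau+\sigma_n\chi+2Q$. The first function is convex. The limit of the second has positive definite Hessian at $\bar x$, because the Hessian of $-\tau$ is positive on $\gamma'(r)$. So $F_n$ is convex on a fixed ball about $\bar x$ for large $n$. As $-\mu_n\psi$ is also convex, the conclusion of (b) holds.

In cases (C1) and (C2), let $F=\lim F_n$. By (11), its Hessian at $\bar x$ is positive definite on $\ker\xi$. By Finsler's lemma [5], it becomes positive definite after adding $2C\,\xi\otimes\xi$ for a large $C>0$. Put
$$l_n=dF_n(x_n)(y_n-x_n),\qquad m_n=-\mu_n\,d\psi(w_n)(w_n'-w_n).$$
For large $n$, Taylor's formula gives $F_n(y_n)-F_n(x_n)\ge l_n-Cl_n^2$. We have $l_n\ge-m_n$ and $l_n\to0$, and $t-Ct^2$ increases for $t\le1/(2C)$. Using (8),
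$$G_n(y_n,w_n')-G_n(x_n,w_n)\ge-Cm_n^2+\frac{\mu_n}{24}\|w_n'-w_n\|^2\ge\Big(\frac{\mu_n}{24}-C\mu_n^2\Big)\|w_n'-w_n\|^2.$$
This is eventually nonnegative, a contradiction. ■

**The corrections.** Extend $\rho$ by a constant beyond $T$. Put
$$\kappa(r)=c_0\int_0^r\!\!\int_0^t\rho(u)\,du\,dt,\qquad\delta=\kappa^2.$$
Both functions are $C^1$, positive, increasing and convex on $(0,\infty)$. Since $\rho$ is nondecreasing and at most 1, a small $c_0>0$ ensures that
$$\delta+\delta'\le\varepsilon\rho/100\quad\text{on }(0,T]. \tag{13}$$

For $\alpha>0$ let $\Pi(\alpha,t)=(\alpha-t)_+^2/\alpha$. This is a $C^1$ function, and for every $\lambda\ge0$,
$$\Pi(\alpha,t)\ge(\lambda-\lambda^2/4)\,\alpha-\lambda t. \tag{14}$$
Equality holds for $\lambda=\lambda^*:=2(\alpha-t)_+/\alpha$. If $t\le\alpha$, the gap in (14) is $\alpha(\lambda-\lambda^*)^2/4$.

We use the following three sets of data.

| $i$ | $\alpha_i$ | $t_i$ | $c_i(s)$ |
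|---|---|---|---|
| 1 | $\delta(\tau)$ | $\varepsilon\chi-Q$ | $1$ |
| 2 | $\delta(\tau)/20$ | $\chi$ | $\frac12\big(1-s-2\varepsilon-\varepsilon(s+\varepsilon)\big)$ |
| 3 | $\varepsilon^8\delta(\tau)/(8\psi)$ | $\chi$ | $-(s+\varepsilon)$ |

On $J$ we have $|c_2|\le1$ and $|c_3|\le5/2$. For $s\le1-4\varepsilon$ we have $c_2\ge\varepsilon/2$.

Put $\Pi_i=\Pi(\alpha_i,t_i)$ and $\lambda_i=2(\alpha_i-t_i)_+/\alpha_i\in[0,2]$, with $\Pi_i=\lambda_i=0$ on $K_0$. Our map is
$$f_s=\hat f_s+\sum_{i=1}^3c_i(s)\,\Pi_i,$$
which is affine in $s$. From the table,
$$\begin{aligned}\lambda_1>0&\ \Longrightarrow\ \chi<2\delta/\varepsilon\le\rho/50,\\ \lambda_2>0&\ \Longrightarrow\ \lambda_1>2-\varepsilon/10>3/2,\\ \lambda_3>0&\ \Longrightarrow\ \lambda_2>2-\varepsilon^2/4,\end{aligned} \tag{15}$$
where $\delta$ and $\rho$ are evaluated at $\tau$. Also
$$|c_3\Pi_3|\le\tfrac52\varepsilon^8\delta,\qquad|c_2\Pi_2+c_3\Pi_3|\le\delta/16. \tag{16}$$
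Since $\Pi_1=\delta\lambda_1^2/4$, it follows that $\hat f_s\le f_s\le\hat f_s+2\delta$.

By (15) and Lemma 4.1, the corrections vanish near $K_0$. So $f$ is locally the restriction to $K$ of a $C^1$ map. A smooth partition of unity extends it to a $C^1$ map on $X$, with the same derivatives along feasible directions.

**Proposition 4.4** *Let $p\in K$.*

*(a) Every $f_s$, $s\in J$, has a descent direction at $p$.*

*(b) There is $j\in\{1,2,3\}$ such that, for all $s\in I_j$ and $q\in K$,*
$$f_s(q)<f_s(p)\ \Longrightarrow\ df_s(p)(q-p)<0.$$

The implication in (b) is pseudoconvexity at $p$ in the sense of Mangasarian [12].

**PROOF.** Write $p=(x,w)$. In this proof $\lambda_i$ denotes its value at $p$, and $\nu_i=\lambda_i-\lambda_i^2/4\in[0,1]$.

If $\lambda_1=0$, then $x\notin E$, and $f$ and $\hat f$ have the same value and derivative at $p$. Since $f_s\ge\hat f_s$, Lemma 4.2 gives both assertions, with $j=3$.

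Let $\lambda_1>0$. By (15) and Lemma 4.3, $x\in U$. By (10), $df_s(p)=dG(p)$ for the parameters
$$\lambda=\lambda_1,\qquad\mu=\frac{c_3\nu_3\alpha_3}{\psi},\qquad s'=s-\delta'(\tau)\Big(\nu_1+\frac{c_2\nu_2}{20}+\frac{c_3\nu_3\varepsilon^8}{8\psi}\Big),$$
$$\begin{aligned}\sigma&=1-s-\varepsilon\lambda_1-c_2\lambda_2-c_3\lambda_3\\&=\varepsilon(s+\varepsilon)+\varepsilon(2-\lambda_1)+c_2(2-\lambda_2)-c_3\lambda_3,\end{aligned} \tag{17}$$
all evaluated at $p$. We have $|\sigma|\le10$. By (13) and (15), Lemma 4.3 applies, and
$$f_s(p)<-s\tau(x)+\rho(\tau(x)). \tag{18}$$

(a) If $|s|\le\varepsilon/2$, then $c_2>0>c_3$, so (17) gives $\sigma>0$. Thus Lemma 4.3(a) covers all cases except $x\in E$ with $s>-\varepsilon/2$. There $\lambda_3=2$ and $\mu<0$, and (9) provides a descent direction.

(b) We choose $j$ so that, for $s\in I_j$, condition (C$j$) holds, each $c_i\nu_i$ is nonnegative, and
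$$\sum_ic_i\Pi_i\ge\sum_ic_i(\nu_i\alpha_i-\lambda_it_i)\quad\text{on }D'\times B. \tag{19}$$
The numbers $\nu_i,\lambda_i$ stay fixed in (19), and equality holds at $p$.

*If $\lambda_1\le1$, take $j=3$.* By (15), $\lambda_2=\lambda_3=0$, and (C3) follows. Wherever $\Pi_2$ or $\Pi_3$ is positive, the gap in (14) for $i=1$ is at least $\delta/16$. So (16) gives (19).

*If $\lambda_1>1$ and $\lambda_2<2-\varepsilon^2/2$, take $j=2$.* Then $\lambda_3=0$ and $c_2\ge\varepsilon/2$, which gives (C2). Wherever $\Pi_3>0$, the gap for $i=2$, multiplied by $c_2$, is at least
$$\frac\varepsilon2\cdot\frac\delta{20}\cdot\frac14\Big(\frac{\varepsilon^2}4\Big)^2=\frac{\varepsilon^5\delta}{2560}\ge\frac52\varepsilon^8\delta.$$
Again (16) gives (19).

*If $\lambda_2\ge2-\varepsilon^2/2$, take $j=1$.* All $c_i$ are positive on $I_1$, so (14) gives (19). By (15) and (17), $\lambda_1>1$ and $\sigma\le-\varepsilon^2+\varepsilon^2/10+\varepsilon^2/2<0$. This is (C1).

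In every case $\mu\ge0$. Each $\alpha_i$ is a convex function of the two real variables $(\tau,\psi)$; for $\alpha_3$ this follows from $\delta=\kappa^2$. Replace the $\alpha_i$ in (19) by their tangent planes in these variables at $p$. With (10), this gives
$$f_s(y,w')-f_s(p)\ge G(y,w')-G(p)\qquad(y\in U\cap D,\ w'\in B). \tag{20}$$

Suppose that $q=(y,w')$ satisfies $f_s(q)<f_s(p)$ and $df_s(p)(q-p)\ge0$. By (18) and $\hat f_s\le f_s$, Lemma 4.3(b) gives $y\in U$ and $G(q)\ge G(p)$. This contradicts (20). ■

We arrive at the main result.

**Theorem 4.5** *For every $c<1/3$ there are a nonempty, closed, convex, bounded set $K$ in a separable Hilbert space $X$ and a $C^1$ map $f:X\to\mathbb R^2$ with the following properties, for $P=\mathbb R^2_+$.*

*(i) (VP) has no weakly efficient solution, not even a local one.*

*(ii) The map $f$ is strongly compactly Lipschitz, and it is $P$-invex on $K$ for a continuous kernel.*

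*(iii) There are kernels $\eta_s(q,p)$, jointly continuous in $(s,q,p)$, such that each $f_s$ is invex for $\eta_s$. For every $p\in K$, the corresponding set $\Phi(p,s)$ is convex for all $s$ in an interval of length at least $c|J|$. In particular, $|W(p)|\ge c|J|$.*

*Hence the constant $1/3$ cannot be lowered in Theorem 3.5 or in Corollary 3.6.*

**PROOF.** Carry out the construction with $1-5\varepsilon\ge3c$. Each $I_j$ then has length at least $c|J|$.

For $p\in K$, the convex set $df(p)(K-p)$ meets $-\operatorname{int}P$. Otherwise separation would give a weight with no descent direction, contrary to Proposition 4.4(a). This proves (i).

A partition of unity now gives a continuous field $v(p)\in K-p$ with $df_s(p)v(p)<0$ for all $s\in J$. We obtain kernels by rescaling this field, a standard device [2]. Put
$$t_s(q,p)=\frac{\min\{0,\ f_s(q)-f_s(p),\ df_s(p)(q-p)\}}{df_s(p)v(p)}\ge0,\qquad\eta_s(q,p)=t_s(q,p)\,v(p).$$
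These kernels are jointly continuous, and $f_s$ is invex for $\eta_s$. For $s$ in the interval $I_j$ of Proposition 4.4(b),
$$\Phi(p,s)=\{q\in K:df_s(p)(q-p)<0\},$$
which is convex. With Lemma 2.3, this proves (iii).

Finally, $f$ is $P$-invex for the continuous kernel $(\max_{s\in J}t_s)\,v$. It is locally Lipschitz with finite-dimensional range, hence strongly compactly Lipschitz [13, Remark 2.2]. This proves (ii). ■

**Remark 4.6** *The kernels $\eta_s$ have a common direction, and only their length depends on the weight, much as in V-invexity [8]. We do not claim that the descent sets of the single kernel in (ii) are convex. If one kernel must serve all weights, as in [13], Corollary 3.6 still applies, but we have not proved that $1/3$ is optimal in that narrower class. We also leave undecided the case of proportion exactly $1/3$.*

**Conclusions:** A norm-continuous vector problem on a weakly compact convex set has a weakly efficient solution if, at every point, the admissible weights fill at least a fixed proportion greater than one third of a given segment. This extends the theorem of [13] to weights that vary arbitrarily with the point. Below one third the conclusion fails, even for two $C^1$ invex objectives in Hilbert space. The same threshold holds for convexity of the descent sets when the kernel may depend on the weight.
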